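# A Fixed Filter Makes the Cumulative Distribution Transform Universal, up to Translation, for Signals of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical linear separability theorem for the Cumulative Distribution Transform (CDT) assumes that each class is generated from a template by a convex group of warps. We show that no generative model is needed if the signals first pass through one fixed convolution filter. Our signals are probability measures supported in an interval of unit length, located anywhere.

We give an explicit smooth log-concave filter, of arbitrarily small variance, after which affine functionals of the CDT uniformly approximate every continuous translation-invariant functional of the signal. Two classes then admit a translation-invariant linear classifier with positive margin if and only if their Wasserstein distance modulo translation is positive.

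For almost every Poisson train of echoes whose amplitudes decay with a power greater than three, classes at a small distance $\delta$ are separated with margin at least $\exp(-C\delta^{-1}\log^3(1/\delta))$. No bounded feature map into a Hilbert space can guarantee more than $\exp(-c/\delta)$. The choice of filter matters: we prove that no Gaussian filter is universal.

*Keywords:* Cumulative distribution transform, Signal classification, Universal approximation, Margin

## 1. Introduction

A signal transform is useful for recognition when it turns a complicated decision boundary into a simple one. The Cumulative Distribution Transform of Park, Kolouri, Kundu and Rohde [1] does this by recording where the mass of a signal lies. It is invertible and inexpensive, and it converts a warp of the signal axis into a pointwise operation. Classes generated by a convex group of warps therefore become convex, which is the basis of the separability theorem in [1].

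The authors of [1] identify this generative assumption as a limitation. It cannot be checked for data such as flow cytometry histograms, and they leave open what happens without it. They also compare the CDT with the feature map of a kernel method, and there the gap is large. A universal kernel separates any two disjoint compact classes. The range of the CDT is convex, so it already fails on some problems with three signals.

Here we show that one linear, time-invariant filter closes this gap for signals of bounded width, up to translation. The filter does not depend on the classes, and the CDT is the only nonlinear step. Such filters occur in the model of [1], because adding independent noise to pixel values convolves their histogram with the noise density. Our first theorem thus says that an arbitrarily small amount of a suitable noise makes the CDT a universal feature map. Our second shows that random reverberation does so with a worst-case margin that is optimal, up to logarithmic factors in the exponent, among all bounded Hilbert space feature maps.

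Earlier separability results rest on a deformation model. Aldroubi, Li and Rohde [2] showed that a set of warps produces convex classes for all templates exactly when its set of inverses is convex. Related results cover signed signals [3], images [4] and perturbed shifts and scalings in higher dimensions [5]. Recent work treats affine classes of images [6] and additive noise in shift recovery [7].

Universality on spaces of measures has been obtained by applying a nonlinear kernel to an embedding [8, 9]. For translation-invariant problems it is associated with higher order autocorrelations [10] and with convolutional networks having many channels [11]. To our knowledge, it has not been shown for linear classifiers acting on a single one-dimensional CDT.

### 1.1. Signal discrimination problems:

Let $\mathbb P$ and $\mathbb Q$ be nonempty classes of signals, and let $T$ map signals into a Hilbert space. A unit vector $w$ separates the classes with *margin* $\gamma>0$ if

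$$\langle w,T\nu\rangle-\langle w,T\mu\rangle\ge\gamma\qquad\text{for all }\mu\in\mathbb P,\ \nu\in\mathbb Q. \tag{1}$$

For bounded features, the margin controls both the tolerance to perturbations and the amount of training data that a linear classifier needs. We ask whether (1) can be achieved, and how large $\gamma$ can be when only the distance between the classes is known.

### 1.2. An illustrative example:

Consider two equal pulses at spacing $a\in[0,1]$, that is, $\mu_a=\frac12(\delta_0+\delta_a)$. The quantile function of $\mu_a$ is $a\mathbf 1_{(1/2,1)}$, so these signals lie on a line in CDT space. No linear classifier distinguishes the spacings near $1/2$ from those near $0$ or $1$.

Now add one echo of equal strength at delay $1/2$. The filtered signal has four equal pulses, at $0$, $a$, $1/2$ and $a+1/2$. The gap between the middle two is a linear function of its quantiles, and it equals $|a-1/2|$. The problem has become linear. Our task is to find one filter that does this for every problem.

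Section 2 fixes notation. Sections 3 and 4 define the filtered transform and give its properties, and Section 5 states the main results. Section 6 treats discrete signals, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2. Notation and preliminaries

For a probability measure $\mu$ on $\mathbb R$, let $F_\mu$ be its distribution function and let

$$f_\mu(t)=\inf\{x:F_\mu(x)\ge t\},\qquad 0<t<1.$$

With the uniform reference density, the CDT of $\mu$ is $f_\mu(t)-t$. The fixed term $-t$ affects only the threshold of a classifier, so we omit it. Unmarked norms and inner products of functions are those of $L^2(0,1)$. We write $L^2_0$ for the subspace of functions with integral zero.

The Wasserstein distances are $W_p(\mu,\nu)=\|f_\mu-f_\nu\|_{L^p}$. Adding independent couplings gives

$$W_p(\mu*\eta,\nu*\eta')\le W_p(\mu,\nu)+W_p(\eta,\eta'). \tag{2}$$

A *signal* is a probability measure supported in some interval of length one. The set of signals is $\mathcal M$. Any common bound on the width reduces to this case by a change of units. The *shape distance* is

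$$d(\mu,\nu)=\min_{a\in\mathbb R}\int_0^1|f_\mu-f_\nu-a|\,dt .$$

It vanishes exactly when $\mu$ and $\nu$ are translates. The space of shapes, $\mathcal M$ modulo translation, is a compact metric space. We put $d(\mathbb P,\mathbb Q)=\inf\{d(\mu,\nu):\mu\in\mathbb P,\nu\in\mathbb Q\}$.

## 3. The Filtered Cumulative Distribution Transform

A *filter* is a probability measure $\varphi$ with finite second moment. The *filtered CDT* of a signal $\mu$ is

$$T\mu=f_{\mu*\varphi}\in L^2(0,1).$$

We use two families of filters.

**Example 3.1 (Detuned cascade).** Let $0<\lambda_1<\lambda_2<\cdots$ be linearly independent over the rationals, with

$$\sum_k\lambda_k^{-2}<\infty,\qquad \sum_k\lambda_k^{-1}=\infty .$$

One choice is $\lambda_k=(k+\pi^{-k})/\sigma$ with $\sigma>0$. These numbers are independent because $\pi$ is transcendental. Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $Z_0$ be a further independent variable with all exponential moments finite. The filter is the law of

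$$Z=Z_0+\sum_k\frac{1-E_k}{\lambda_k}. \tag{3}$$

The term $Z_0$ represents light-tailed noise that is already present. For $Z_0=0$ the filter is a centred cascade of one-pole filters. Its density is a Pólya frequency function [12], and it is smooth, positive and log-concave. With the rates above, its variance is less than $2\sigma^2$.

**Example 3.2 (Reverberation).** Fix $\beta>3$, and let $\tau_1<\tau_2<\cdots$ be a homogeneous Poisson process on $(0,\infty)$. The filter is

$$\varphi=c_\varphi\Big(\delta_0+\sum_i(1+\tau_i)^{-\beta}\delta_{\tau_i}\Big), \tag{4}$$

where $c_\varphi$ normalizes the mass. The measure in parentheses has finite expected mass and second moment, so $\varphi$ is a filter almost surely. It is drawn once and used for all signals.

## 4. Filtered CDT Properties

**Property 4.1. Translation.** Translating $\mu$ by $a$ adds $a$ to $T\mu$. Hence $\langle w,T\mu\rangle$ is translation invariant exactly when $w\in L^2_0$.

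**Property 4.2. Stability.** We have $\|T\mu-T\nu\|\le W_2(\mu,\nu)$. If $\mu$ is supported in $[0,1]$, then $0\le T\mu-f_\varphi\le1$.

The first claim is (2). The second follows from $F_\varphi(x-1)\le F_{\mu*\varphi}(x)\le F_\varphi(x)$.

**Property 4.3. Invertibility.** The map $T$ is injective on $\mathcal M$.

Indeed, $T\mu$ determines $\mu*\varphi$, and therefore the Fourier transform of $\mu$ near zero. That transform is an entire function.

**Property 4.4. Locality.** Suppose $\varphi=\varphi_-+a\eta+\varphi_+$ with $a>0$, where $\eta$ is a probability measure on $[c,c']$, and the nonnegative measures $\varphi_-$ and $\varphi_+$ are carried by $(-\infty,c-1)$ and $(c'+1,\infty)$. Let $t_0$ be the mass of $\varphi_-$. Then for every $\mu\in\mathcal M$,

$$T\mu(t_0+au)=f_{\mu*\eta}(u),\qquad 0<u<1.$$

This holds because the three parts stay in the same order after convolution with $\mu$.

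The filter (4) almost surely has an isolated echo, of some mass $a$. Its transform therefore contains a rescaled copy of the ordinary CDT. Thus $\|T\mu-T\nu\|\ge\sqrt a\,W_2(\mu,\nu)$, and every linear classifier for the ordinary CDT remains available.

The last property explains what a cluster of echoes computes. For a compactly supported probability measure $\rho$, put

$$\Gamma_n(\rho)=\int_0^1(nu^{n-1}-1)f_\rho(u)\,du .$$

This is the expected maximum of $n$ independent draws from $\rho$, minus the mean of $\rho$. It is translation invariant and satisfies

$$0\le\Gamma_n(\rho)\le\operatorname{diam}\operatorname{supp}\rho,\qquad |\Gamma_n(\rho)-\Gamma_n(\rho')|\le nW_1(\rho,\rho'). \tag{5}$$

**Property 4.5. Autocorrelation.** Let $D\ge1$, $n=D+1$ and $k\in C_c^\infty(\mathbb R^D)$. Put

$$\kappa(y)=k(-y),\qquad g=(\partial_1+\dots+\partial_D)\,\partial_1\cdots\partial_D\kappa,\qquad \eta_y=\frac1n\Big(\delta_0+\sum_{i=1}^D\delta_{y_i}\Big).$$

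If $X_0,\dots,X_D$ are independent with law $\mu\in\mathcal M$, then

$$\int_{\mathbb R^D}g(y)\,\Gamma_n(\mu*\eta_y)\,dy=\frac{n!}{n^n}\,\mathrm E\,k(X_1-X_0,\dots,X_D-X_0). \tag{6}$$

The proof is in Appendix A. The left side of (6) is linear in the CDTs of echoed copies of $\mu$. The right side is an arbitrary smooth average of the $n$th order autocorrelation of $\mu$. Recovering a law of differences from expected maxima is a familiar idea in discrete choice theory [13].

## 5. Linear Separability in Filtered CDT space

**Definition 5.1.** A filter is *universal* if, for every $d$-continuous $\Psi:\mathcal M\to\mathbb R$ and every $\varepsilon>0$, there are $w\in L^2_0$ and $b\in\mathbb R$ such that

$$\sup_{\mu\in\mathcal M}|\Psi(\mu)-b-\langle w,T\mu\rangle|\le\varepsilon. \tag{7}$$

**Lemma 5.2.** *Let the filter be universal. Two nonempty classes $\mathbb P,\mathbb Q\subset\mathcal M$ are separated with positive margin by some $w\in L^2_0$ if and only if $d(\mathbb P,\mathbb Q)>0$.*

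*Proof.* Suppose $d(\mathbb P,\mathbb Q)\ge\delta>0$. Apply (7) to $\Psi=d(\cdot,\mathbb P)$ with $\varepsilon=\delta/4$. Then $w/\|w\|$ has margin

$$\gamma=\frac{\delta}{2\|w\|}. \tag{8}$$

Conversely, $f_\mu-f_\nu$ has oscillation at most 2, and the minimizing $a$ in $d(\mu,\nu)$ is a median of this function. Hence $\|f_\mu-f_\nu-a\|^2\le2d(\mu,\nu)$. By Properties 4.1 and 4.2, any margin is at most $\sqrt{2d(\mathbb P,\mathbb Q)}$. ∎

We can now state the first main result.

**Theorem 5.3. Universal Linear Separability.** *Every filter of Example 3.1 is universal. After such a filter, any two classes in $\mathcal M$ at positive shape distance are linearly separable in CDT space.*

The proof is in Appendix B. It shows that the lower tail of $T\mu$ has an expansion in which every monomial in certain exponential moments of $\mu$ appears at its own rate of decay. The use of rationally independent numbers to store many variables in one is reminiscent of Sprecher's form of Kolmogorov's superposition theorem [14].

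To bound the margin we need a Jackson-type theorem on Wasserstein space. Averaging a Lipschitz functional over empirical measures of $D$ points gives a polynomial of degree $D$ with error of order $D^{-1/2}$. The next lemma achieves order $D^{-1}\log^2D$.

**Lemma 5.4.** *Let $J\ge1$, $m=2^J$ and $D=mJ$. Divide $I=[-2,2)$ into $m$ equal bins $I_1,\dots,I_m$. Let $\Psi$ be 1-Lipschitz for $W_1$ on the probability measures on $I$, with $\Psi(\delta_0)=0$. There are coefficients $c_\alpha$, indexed by $\alpha\in\{1,\dots,m\}^D$, with $|c_\alpha|\le6(36m)^D$ and*

$$\Big|\Psi(\nu)-\sum_\alpha c_\alpha\,\nu(I_{\alpha_1})\cdots\nu(I_{\alpha_D})\Big|\le\frac{28J}{m}$$

*for every probability measure $\nu$ on $I$.*

The proof, in Appendix C, combines Jackson kernels on spheres, in the manner of Newman and Shapiro [15], with the standard dyadic bound for $W_1$ (see [16]).

**Theorem 5.5. Margin under Reverberation.** *There is a constant $C$, depending only on $\beta>3$ and the Poisson rate, with the following property. For almost every filter (4) there is $\delta_*>0$ such that, for all $0<\delta<\delta_*$:*

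*i) Every $\Psi:\mathcal M\to\mathbb R$ that is 1-Lipschitz for $d$ has an approximation (7) with $\varepsilon=\delta$ and*

$$\|w\|\le\exp\big(C\delta^{-1}\log^3(1/\delta)\big).$$

*ii) Any two nonempty classes in $\mathcal M$ with $d(\mathbb P,\mathbb Q)\ge\delta$ are separated by a unit vector in $L^2_0$ with margin at least*

$$\exp\big(-C\delta^{-1}\log^3(1/\delta)\big).$$

*In particular, almost every filter (4) is universal.*

The proof is in Appendix D. One realization of the filter serves all classes simultaneously. Its isolated clusters play the role of random features [17].

The exponential dependence on $1/\delta$ belongs to the classification problem itself.

**Theorem 5.6. Limit for All Feature Maps.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\delta$. For every map from the probability measures on $[0,1]$ into a ball of radius one in a Hilbert space, there are two finite classes with $d(\mathbb P,\mathbb Q)\ge\delta$ that cannot be separated with margin greater than $e^{-c/\delta}$.*

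The proof is in Appendix E. The theorem covers every normalized kernel, and by Property 4.2 it covers every filtered CDT.

It is natural to ask whether ordinary Gaussian blur would suffice. It does not.

**Theorem 5.7. Gaussian Filters Are Not Universal.** *Let $\varphi$ be Gaussian with any variance $\sigma^2>0$. There are a density $p_0$ and a closed curve $\mathbb Q$ of densities, all continuous and positive on $[-\frac12,\frac12]$ and zero elsewhere, such that $d(p_0,\mathbb Q)>0$ and*

$$\min_{p\in\mathbb Q}\langle w,Tp\rangle\le\langle w,Tp_0\rangle\le\max_{p\in\mathbb Q}\langle w,Tp\rangle\qquad\text{for every }w\in L^2(0,1).$$

The proof, in Appendix F, constructs a surface of signals on which every linear classifier obeys a maximum principle. By Theorem 5.3 with Gaussian $Z_0$, an arbitrarily small additional noise removes this obstruction.

Finally, the mean of the CDTs of a population is the CDT of its Wasserstein barycenter. Without a filter, this mean gives no account of the variation in the population. With a universal filter it determines the whole distribution of shapes.

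**Corollary 5.8.** *Let $\mu$ and $\nu$ be random elements of $\mathcal M$ whose means are square integrable. If the filter is universal and $\mathrm E\,T\mu=\mathrm E\,T\nu$, then the shapes of $\mu$ and $\nu$ have the same law.*

*Proof.* By (7), $\mathrm E\Psi(\mu)=\mathrm E\Psi(\nu)$ for every continuous function $\Psi$ on the compact space of shapes. ∎

## 6. Computational Algorithm

The numerical method of [1] represents a discrete signal by a piecewise constant density. For such signals a filter of finite order is enough.

**Proposition 6.1.** *Let $N\ge2$, and let $\mathcal M_N$ consist of the translates of histograms with $N$ equal bins on $[0,1]$. If only the first $2N-1$ terms of the sum in (3) are kept, then (7) can still be achieved, for every $d$-continuous $\Psi$ and every $\varepsilon>0$, with $\mathcal M_N$ in place of $\mathcal M$.*

The proof is at the end of Appendix B. The resulting procedure is as follows.

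1. Compute, once, the distribution function $H_i$ of the filtered uniform density on bin $i$.
2. For a histogram with bin masses $c_1,\dots,c_N$, invert $\sum_ic_iH_i$ to obtain $T\mu$.
3. Subtract the integral of $T\mu$ and train a linear classifier on the result.

The proposition concerns the exact transform. It does not specify the quantile grid or the numerical precision that a given problem needs.

## 7. Discussion and conclusions

For signals of bounded width, one fixed filter replaces the generative hypothesis of [1] by a condition that is also necessary: the classes must be a positive distance apart modulo translation. The comparison with kernel methods proposed in [1] then becomes exact. Linear classification in filtered CDT space is a universal kernel method on shapes, with an explicit and invertible transform. With reverberation, its worst-case margin matches that of the best kernel up to logarithmic factors in the exponent.

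These are results about expressive power, and we report no experiments. Theorem 5.3 uses extreme quantiles and gives no numerical bound on the margin. Theorem 5.5 uses echoes at delays up to $\exp(C\delta^{-1}\log^3(1/\delta))$, and its optimality concerns the worst case only. Both theorems require nonnegative signals with a common bound on their width. They also assume that the filtered measure itself is observed.

Two questions remain open here. One is to characterize the universal filters. The other is whether some filter attains the margin $e^{-O(1/\delta)}$ without logarithmic factors.

## Appendix A. Proof for autocorrelation property

Write $\mathbf 1=(1,\dots,1)$. Integration by parts shows that $\int gh=0$ for a Lipschitz function $h$ in each of two cases.

- The function $h$ does not depend on some coordinate $y_i$. This is because $g$ is a derivative in $y_i$ of a compactly supported function.
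- The function satisfies $h(y+s\mathbf 1)=h(y)+s$. In this case $\int gh=-\int\partial_1\cdots\partial_D\kappa=0$.

In particular, $g$ annihilates affine functions.

Put $y_0=0$. Conditioning on the echo used by each draw gives

$$\Gamma_n(\mu*\eta_y)=n^{-n}\sum_{\omega}\mathrm E\max_{0\le j\le D}(X_j+y_{\omega(j)})-\mathrm EX_0-\frac1n\sum_iy_i ,$$

where $\omega$ ranges over all maps from $\{0,\dots,D\}$ to itself. If $\omega$ omits an index $i\ge1$, its term falls under the first case. If it omits $0$, its term falls under the second. Only the $n!$ bijections remain. By exchangeability, each contributes

$$\mathrm EX_0+\mathrm E\max(0,z_1+y_1,\dots,z_D+y_D),\qquad z_i=X_i-X_0 .$$

For fixed $z$,

$$\max(0,z_1+y_1,\dots,z_D+y_D)=\int_0^\infty\Big(1-\prod_i\mathbf 1_{\{y_i\le s-z_i\}}\Big)ds .$$

The integral of this function against $g$ is

$$-\int_0^\infty\sum_i\partial_i\kappa(s\mathbf 1-z)\,ds=\kappa(-z)=k(z).$$

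Taking expectations proves (6). ∎

## Appendix B. Proof for Theorem 5.3 and Proposition 6.1

**Step 1: reduction to a uniqueness statement.** Put

$$M_k(\mu)=\int e^{-\lambda_ky}\,d\mu(y),\qquad \mathcal K=\{\mu\in\mathcal M:M_1(\mu)=1\}.$$

Each signal has exactly one translate in $\mathcal K$. The support of a member of $\mathcal K$ meets both $(-\infty,0]$ and $[0,\infty)$, so it lies in $[-1,1]$. Thus $\mathcal K$ is compact in the weak topology, which agrees there with the $W_1$ and $W_2$ topologies.

By translation invariance, it suffices to show that the functions $b+\langle w,T\mu\rangle$, with $w\in L^2_0$, are dense in $C(\mathcal K)$. Let $\Pi$ be a finite signed measure on $\mathcal K$ that annihilates them. By the Hahn–Banach and Riesz theorems, we must prove that $\Pi=0$.

We have $\Pi(\mathcal K)=0$, and the function

$$h(t)=\int_{\mathcal K}T\mu(t)\,d\Pi(\mu)$$

is constant almost everywhere. It is left continuous by dominated convergence, so it is constant.

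**Step 2: the tail of the filter.** For $\operatorname{Re}z<\lambda_1$,

$$\mathcal L(z)=\mathrm Ee^{-zZ}=\mathrm Ee^{-zZ_0}\prod_k\frac{e^{-z/\lambda_k}}{1-z/\lambda_k}.$$

This function extends meromorphically to the plane. Its poles are exactly the $\lambda_k$, and they are simple.

In each vertical strip it is $O(|\operatorname{Im}z|^{-1})$ at infinity. Indeed, the factor from $Z_0$ is bounded in the strip, and every nonempty finite initial product has this decay. Each factor with $\lambda_k$ to the right of the strip is bounded in modulus by its value at $\operatorname{Re}z$, and the product of these values is bounded.

Laplace inversion gives

$$F_\varphi(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\lambda_1/2}e^{zx}\,\frac{\mathcal L(z)}{z}\,dz .$$

Fix $L>0$ such that $\lambda_1+L$ is not a pole, and move the contour to $\operatorname{Re}z=\lambda_1+L$. After convolution with $\mu$ we obtain

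$$F_{\mu*\varphi}(x)=\sum_{\lambda_k<\lambda_1+L}a_kM_k(\mu)e^{\lambda_kx}+O\big(e^{(\lambda_1+L)x}\big), \tag{9}$$

uniformly on $\mathcal K$. Every $a_k$ is nonzero. Letting $x\to-\infty$ shows that $a_1>0$.

**Step 3: the tail of the CDT.** Write $t=a_1e^{\lambda_1s}$ and $T\mu(t)=s+\xi$. The function $F_{\mu*\varphi}$ is continuous, so it takes the value $t$ at $s+\xi$. As $s\to-\infty$, we have $T\mu(t)\le f_\varphi(t)+1\to-\infty$. Then (9) gives $\xi\to0$, uniformly on $\mathcal K$.

For the indices $k\ge2$ occurring in (9), put

$$r_k=\lambda_k/\lambda_1,\qquad \ell_k=\lambda_k-\lambda_1,\qquad z_k=\frac{a_k}{a_1}M_k(\mu)e^{\ell_ks}.$$

With $v=e^{\lambda_1\xi}$, equation (9) becomes

$$v+\sum_kz_kv^{r_k}=1+O(e^{Ls}).$$

Let $V(z)$ be the analytic solution of $V+\sum_kz_kV^{r_k}=1$ with $V(0)=1$. The left side has derivative close to one in $v$, so $v=V(z)+O(e^{Ls})$.

Lagrange's formula, applied to $V=1+H(V)$ with $H(v)=-\sum_kz_kv^{r_k}$, gives a series of Mellin's type [18]:

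$$\log V=\sum_{n\ge1}\frac1{n!}\frac{d^{n-1}}{dv^{n-1}}\frac{H(v)^n}{v}\bigg|_{v=1}
=\sum_{\alpha\ne0}\frac{(-1)^{|\alpha|}z^\alpha}{\alpha!}\prod_{j=1}^{|\alpha|-1}(\alpha\cdot r-j).$$

Here $\alpha=(\alpha_2,\alpha_3,\dots)$ is a multi-index. Since $\alpha\cdot r>|\alpha|$, no coefficient vanishes. Consequently, uniformly on $\mathcal K$,

$$T\mu(a_1e^{\lambda_1s})=s+\sum_{0<\alpha\cdot\ell<L}C_\alpha M(\mu)^\alpha e^{(\alpha\cdot\ell)s}+O(e^{Ls}),\qquad C_\alpha\ne0. \tag{10}$$

The sum is finite. Its exponents $\alpha\cdot\ell$ are distinct, because the $\lambda_k$ are rationally independent.

**Step 4: conclusion.** Integrate (10) against $\Pi$. The term $s$ disappears, and letting $s\to-\infty$ shows that the constant $h$ is zero. Taking the exponents in increasing order gives $\int M^\alpha\,d\Pi=0$ whenever $\alpha\cdot\ell<L$. Since $L$ can be arbitrarily large, $\Pi$ annihilates all polynomials in the $M_k$.

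Müntz's theorem says that $1,u^{\lambda_1},u^{\lambda_2},\dots$ span a dense subspace of $C[0,e]$ when $\sum\lambda_k^{-1}=\infty$. With $u=e^{-y}$, it follows that the $M_k$ separate the points of $\mathcal K$. The Stone–Weierstrass theorem gives $\Pi=0$. Together with Lemma 5.2, this proves Theorem 5.3.

For Proposition 6.1, use the compact set $\mathcal K\cap\mathcal M_N$. Steps 1–3 are unchanged, and only the separation of points needs a new argument. The Laplace transforms of two members of this set differ by a positive factor, coming from the common bin shape, times a sum of at most $2N$ real exponentials. By Rolle's theorem, a nonzero sum of this kind has at most $2N-1$ real zeros. If the two signals have the same $M_1,\dots,M_{2N-1}$, the sum vanishes at the $2N$ points $0,\lambda_1,\dots,\lambda_{2N-1}$. The signals therefore coincide. ∎

## Appendix C. Proof for Lemma 5.4

**Step 1: a polynomial kernel on the simplex.** Fix integers $K\ge2$ and $r\ge1$. Let $U$ be the Chebyshev polynomial of degree $r-1$ defined by $U(\cos\theta)=\sin r\theta/\sin\theta$.

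Given a probability vector $p\in\mathbb R^K$, put $u=(\sqrt{p_i})_i$. Draw $v$ from the unit sphere with density proportional to $U(u\cdot v)^{2K}$, and put $q=(v_i^2)_i$. We claim that

$$\mathrm E\|q-p\|_1\le12/r. \tag{11}$$

Let $\theta\in[0,\pi/2]$ be the angle between $v$ and the line through $u$. Its density is $\chi/\mathcal N$, where

$$\chi(\theta)=\Big(\frac{\sin r\theta}{\sin\theta}\Big)^{2K}\sin^{K-2}\theta,\qquad \mathcal N=\int_0^{\pi/2}\chi .$$

On $[0,1/r]$ we have $\sin r\theta/\sin\theta\ge r\sin1$ and $\sin\theta\ge\theta\sin1$. Since $\sin^31>1/2$, this gives

$$\mathcal N\ge2^{-K}r^{K+1}/K.$$

On the other hand, $2\theta/\pi\le\sin\theta\le\theta$ gives

$$\int_{5/r<\theta\le\pi/2}\theta\chi(\theta)\,d\theta\le\Big(\frac\pi2\Big)^{2K}\int_{5/r}^\infty\theta^{-K-1}d\theta=\Big(\frac{\pi^2}{20}\Big)^K\frac{r^K}{K}\le\frac{\mathcal N}{r}.$$

Hence $\mathrm E\theta\le6/r$. By the Cauchy–Schwarz inequality, $\|q-p\|_1\le|v-u|\,|v+u|=2\sin\theta$. This proves (11).

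The law of $q$ does not change if we average the density of $v$ over all changes of sign of its coordinates. This averaging keeps exactly the monomials that are even in every $u_i$. For fixed $v$, the averaged density is therefore a polynomial in $p$ of degree at most $Kr$.

We also need the size of its coefficients. The Chebyshev recurrence shows that the absolute coefficients of $U$ sum to at most $3^r$. Since $\sum|v_i|\le\sqrt K$, the absolute coefficients of $U(u\cdot v)^{2K}$, as a polynomial in $u$, sum to at most $(9K)^{Kr}$. Relative to the uniform probability on the sphere, the normalizing constant does not depend on $p$ and is at least $\mathcal N/2\ge4^{-K}$. The absolute coefficients of the averaged density thus sum to at most

$$(36K)^{Kr}. \tag{12}$$

**Step 2: combining the scales.** For $1\le j\le J$, let $p^j(\nu)$ be the vector of masses of the $2^j$ equal bins of $I$, and put $\mathbf p(\nu)=(p^j(\nu))_j$. For two such lists of probability vectors, define

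$$\Delta(\mathbf q,\mathbf q')=2\sum_{j=1}^J2^{-j}\|q^j-q'^j\|_1 .$$

Let $h$ be 1-Lipschitz on $I$, and let $h_j$ equal, on each bin of level $j$, the value of $h$ at the midpoint of that bin. Then $h_0$ is constant, $|h_j-h_{j-1}|\le2\cdot2^{-j}$ and $|h-h_J|\le2/m$. Kantorovich duality gives

$$W_1(\nu,\nu')\le4/m+\Delta(\mathbf p(\nu),\mathbf p(\nu')). \tag{13}$$

Define the continuous function

$$\Psi^*(\mathbf q)=\inf_{\nu'}\big[\Psi(\nu')+\Delta(\mathbf q,\mathbf p(\nu'))\big].$$

Since $|\Psi|\le2$ and $\Delta\le4$, we have $|\Psi^*|\le6$. By (13) and the triangle inequality,

$$|\Psi^*(\mathbf q)-\Psi(\nu)|\le4/m+\Delta(\mathbf q,\mathbf p(\nu)).$$

Apply Step 1 independently to each $p^j(\nu)$, with $K=2^j$ and $r=m/2^j$. This produces a random list $\mathbf q$. Put $P(\nu)=\mathrm E\Psi^*(\mathbf q)$. By (11),

$$|P(\nu)-\Psi(\nu)|\le(4+24J)/m\le28J/m .$$

By (12), $P$ is a polynomial of degree at most $mJ=D$ in the dyadic bin masses, and its absolute coefficients sum to at most $6(36m)^D$. Pad each monomial to degree $D$ with factors $\nu(I)=1$, and expand each bin into bins of level $J$. Each ordered index $\alpha$ occurs at most once in the expansion of a given monomial. This gives the stated bound on $c_\alpha$. ∎

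## Appendix D. Proof for Theorem 5.5

Let $m=2^J$, $D=mJ$ and $n=D+1$. Constants may depend on $\beta$ and the Poisson rate.

**Step 1: approximation by autocorrelations.** Let $\Psi$ be 1-Lipschitz for $d$. After subtracting a constant, assume $\Psi(\delta_0)=0$. Extend $\Psi$ to all compactly supported probability measures by $\nu\mapsto\inf_{\mu\in\mathcal M}[\Psi(\mu)+d(\mu,\nu)]$. The extension is 1-Lipschitz for $d$, and hence for $W_1$.

Fix a smooth even probability density $\vartheta$ supported in $[-1,1]$. Put $\vartheta_m(x)=m\vartheta(mx)$ and $b_i=\mathbf 1_{I_i}*\vartheta_m$. Define

$$k_\alpha(z)=\prod_{j=1}^Db_{\alpha_j}(z_j),\qquad A_\alpha(\mu)=\mathrm E\,k_\alpha(X_1-X_0,\dots,X_D-X_0).$$

For $x\in\operatorname{supp}\mu$, let $\nu_x$ be the translate of $\mu*\vartheta_m$ by $-x$. It is supported in $I$, and

$$d(\nu_x,\mu)\le1/m,\qquad \nu_x(I_i)=\mathrm E\,b_i(X_1-x).$$

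Apply Lemma 5.4 to $\nu_x$ and integrate over $x$ with respect to $\mu$. This gives

$$\sup_{\mu\in\mathcal M}\Big|\Psi(\mu)-\sum_\alpha c_\alpha A_\alpha(\mu)\Big|\le\frac{29J}m,\qquad \sum_\alpha|c_\alpha|\le6(36m^2)^D. \tag{14}$$

The functions $A_\alpha$ do not depend on $\Psi$.

**Step 2: autocorrelations as averages over clusters.** Let $g_\alpha$ be the function that Property 4.5 associates with $k_\alpha$. It is supported in $[-3,3]^D$, and $|g_\alpha|\le D(Cm)^n$.

Let $Y=(Y_0,\dots,Y_D)$ be uniform on $[0,7]^n$, and put $\eta(Y)=n^{-1}\sum_i\delta_{Y_i}$. Let $G_\alpha(Y)$ be the average, over all permutations of the coordinates, of

$$7^n\,\frac{n^n}{n!}\,\mathbf 1_{\{3\le Y_0\le4\}}\,g_\alpha(Y_1-Y_0,\dots,Y_D-Y_0).$$

By (6) and the translation invariance of $\Gamma_n$,

$$A_\alpha(\mu)=\mathrm E\big[G_\alpha(Y)\,\Gamma_n(\mu*\eta(Y))\big],\qquad |G_\alpha|\le(Cm)^n. \tag{15}$$

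Call an interval of length 11 *good* if it contains exactly $n$ Poisson points, all in its central subinterval of length 7. This has probability at least $n^{-Cn}$.

We can therefore fix an integer $C_1$ such that $S=m^{C_1D}$ bounds all of the following: $n$, $6m$, the number $m^D$ of indices, $\sum|c_\alpha|$, every $\sup|G_\alpha|$, and the reciprocal of the probability of being good.

**Step 3: the filter contains enough clusters.** Put $N=S^{11}$ and $R=2S^{12}$. Divide $[R,12R)$ into $R$ intervals of length 11. The number of good ones is binomial with mean at least $2N$. It is therefore at least $N$, except with probability at most $e^{-N/4}$.

Condition on which intervals are good, and take the first $N$ of them. Measured from the left ends of the central subintervals, their point patterns $Y^1,\dots,Y^N$ are independent copies of the unordered pattern $Y$. Put

$$\widetilde A_\alpha(\mu)=\frac1N\sum_{l=1}^NG_\alpha(Y^l)\,\Gamma_n(\mu*\eta(Y^l)).$$

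By (5), each summand is at most $8S$ in absolute value. For fixed $\alpha$ and $\mu$, (15) and Hoeffding's inequality give

$$\Pr\big(|\widetilde A_\alpha(\mu)-A_\alpha(\mu)|>S^{-2}\big)\le2e^{-S^5/128}.$$

Both $A_\alpha$ and $\widetilde A_\alpha$ are translation invariant. By (2) and (5), both are $S^2$-Lipschitz for $W_1$.

Consider the measures made of $S^4$ equal atoms, with repetitions allowed, on the grid of spacing $S^{-4}$ in $[0,1]$. They form a $2S^{-4}$-net for $W_1$ among the probability measures on $[0,1]$, and there are at most $4^{S^4}$ of them. A union bound shows that the $N$ good intervals exist and satisfy

$$\max_\alpha\sup_{\mu\in\mathcal M}|\widetilde A_\alpha(\mu)-A_\alpha(\mu)|\le5S^{-2}, \tag{16}$$

except with probability at most

$$e^{-N/4}+2S\,4^{S^4}e^{-S^5/128}.$$

This is summable in $J$. By the Borel–Cantelli lemma, almost surely (16) holds for all large $J$. This event does not depend on $\Psi$. Fix a filter for which it occurs.

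**Step 4: reading the clusters from the CDT.** Let $a_l$ be the $\varphi$-mass of the $l$th cluster, and let $\eta_l$ be the normalized restriction of $\varphi$ to it. Then $a_l\ge c_\varphi(13R)^{-\beta}$.

Amplitudes within one cluster differ by a factor of at most $(1+7/R)^\beta$. Hence $\eta_l$ is within $W_1$-distance $C/R$ of a translate of $\eta(Y^l)$. Replacing $\eta(Y^l)$ by $\eta_l$ changes $\widetilde A_\alpha$ by at most $CS^2/R$, which is less than $S^{-2}$ for large $J$.

Each cluster is at distance at least 2 from all other echoes, so Property 4.4 applies. Let $t_l$ be the mass of $\varphi$ to the left of the $l$th cluster. Define

$$w_l(t_l+a_lu)=\frac{nu^{n-1}-1}{a_l}\quad(0<u<1),\qquad w_l=0\text{ elsewhere}.$$

Then $w_l\in L^2_0$, $\|w_l\|\le n/\sqrt{a_l}$ and $\langle w_l,T\mu\rangle=\Gamma_n(\mu*\eta_l)$. Finally, put

$$w=\frac1N\sum_\alpha\sum_{l=1}^Nc_\alpha\,G_\alpha(Y^l)\,w_l .$$

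By (14) and (16), for all large $J$,

$$\sup_{\mu\in\mathcal M}|\Psi(\mu)-\langle w,T\mu\rangle|\le\frac{29J}m+\frac6S\le\frac{30J}m,$$

$$\|w\|\le S^3c_\varphi^{-1/2}(13R)^{\beta/2}\le e^{CmJ^2}.$$

Given a small $\delta$, choose the least $J\ge1$ with $30J/2^J\le\delta$. Then $J=O(\log(1/\delta))$ and $m=O(\delta^{-1}\log(1/\delta))$, which proves i).

Part ii) follows from i) and (8), after increasing $C$. Universality follows because Lipschitz functions are dense among the continuous functions on a compact metric space. ∎

## Appendix E. Proof for Theorem 5.6

We use the standard random-sign argument for margins [19]. Put $k=\lfloor1/(8\delta)\rfloor$, and divide $(1/2,1)$ into $k$ equal intervals. For $\omega\in\{0,1\}^k$, let the quantile function of $\mu_\omega$ be zero on $(0,1/2]$ and equal to $(i-1+\omega_i)/k$ on the $i$th interval. It is nondecreasing and takes values in $[0,1]$.

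The difference of two such functions vanishes on half of $(0,1)$, so zero is one of its medians. Therefore

$$d(\mu_\omega,\mu_{\omega'})=\frac{\#\{i:\omega_i\ne\omega_i'\}}{2k^2}.$$

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ words. Greedy selection thus gives at least $e^{k/8}$ signals at mutual distance at least $1/(8k)\ge\delta$.

Form $N=\lfloor e^{k/8}/2\rfloor$ disjoint pairs of these signals. Let $v_i$ be the difference of the feature vectors of the $i$th pair, so that $\|v_i\|\le2$. For independent uniform signs $\epsilon_i$, we have $\mathrm E\|\sum\epsilon_iv_i\|^2\le4N$. Fix signs with $\|\sum\epsilon_iv_i\|\le2\sqrt N$, and use them to assign one member of each pair to each class.

Summing (1) over the pairs gives $N\gamma\le2\sqrt N$. Hence $\gamma\le2/\sqrt N\le e^{-c/\delta}$ for small $\delta$. ∎

## Appendix F. Proof for Theorem 5.7

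We may assume that $\varphi$ is centred, and we write $\varphi$ also for its density. We work in the affine Banach space of real functions $p\in C[-\frac12,\frac12]$ with integral one. The vector fields below are of Löwner type. The computation of their mixed derivatives is the one underlying the Gibbons–Tsarev equations [20].

**Step 1: a complex zero.** The function $G_p=p*\varphi$ is entire. Take $p_0(y)$ proportional to $e^{y^2/2\sigma^2}$. Then $G_{p_0}(x)$ is proportional to

$$e^{-x^2/2\sigma^2}\,\frac{\sinh(x/2\sigma^2)}{x},$$

which has a simple zero at $2\pi i\sigma^2$. Every $p$ near $p_0$ is positive, and $G_p$ has a simple zero $\zeta=\zeta(p)$ in the upper half-plane that depends smoothly on $p$. The conjugate $\bar\zeta$ is also a simple zero.

**Step 2: two vector fields.** Define

$$r_p(y)=-\sigma^{-2}e^{(y-\zeta)^2/2\sigma^2}\int_{-1/2}^yp(u)\,e^{-(u-\zeta)^2/2\sigma^2}\,du .$$

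This function satisfies $-\sigma^2r_p'+(y-\zeta)r_p=p$. It vanishes at both endpoints, because $G_p(\zeta)=0$. Using $(x-y)\varphi(x-y)=\sigma^2\partial_y[\varphi(x-y)]$ and integrating by parts, we get

$$(x-\zeta)(r_p*\varphi)(x)=G_p(x).$$

Put

$$V(p)=r_p'=\sigma^{-2}\big((y-\zeta)r_p-p\big).$$

This is a continuous complex function with integral zero, and it depends smoothly on $p$. Write $V=A+iB$, where $A$ and $B$ are real vector fields, and put $\bar V=A-iB$. We let these fields act on functions of $p$ by differentiation, extended complex linearly. Another integration by parts gives

$$V\,F_{p*\varphi}(x)=(r_p*\varphi)(x)=\frac{G_p(x)}{x-\zeta}. \tag{17}$$

**Step 3: their action on the CDT.** Fix $t$ and put $q=Tp(t)$. This is smooth in $(p,t)$, since $G_p>0$ on the real line. Differentiate the equations $F_{p*\varphi}(q)=t$ and $G_p(\bar\zeta)=0$, using (17) and its derivative in $x$. The result is

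$$Vq=-\frac1{q-\zeta},\qquad \bar Vq=-\frac1{q-\bar\zeta},\qquad V\bar\zeta=-\frac1{\bar\zeta-\zeta}.$$

It follows that

$$V\bar Vq=\frac{Vq-V\bar\zeta}{(q-\bar\zeta)^2}=\frac1{(\bar\zeta-\zeta)(q-\zeta)(q-\bar\zeta)}=\frac{Vq-\bar Vq}{(\bar\zeta-\zeta)^2}.$$

Now $V\bar V=A^2+B^2-i[A,B]$, and the right side is purely imaginary. Separating real and imaginary parts gives

$$(A^2+B^2)q=0,\qquad [A,B]q=\frac{Bq}{2(\operatorname{Im}\zeta)^2}. \tag{18}$$

The coefficients of these equations do not depend on $t$.

**Step 4: the maximum principle.** The derivative of $q$ in a direction $u$ is $-(u*F_\varphi)(q)/G_p(q)$. If it vanishes for every $t$, then $u*F_\varphi=0$ on $\mathbb R$, and hence $u=0$. So (18) implies the identity of vector fields

$$[A,B]=\frac{B}{2(\operatorname{Im}\zeta)^2}.$$

The fields $A$ and $B$ are linearly independent at each $p$, because the real and imaginary parts of $1/(q-\zeta)$ are linearly independent functions of $q\in\mathbb R$. They therefore span an involutive distribution of rank two. The Frobenius theorem in Banach spaces [21, Chapter VI] provides a smooth surface through $p_0$ tangent to both. Choose a small embedded closed disc $\Sigma$ in this surface, with $p_0$ in its interior, and put $\mathbb Q=\partial\Sigma$.

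Let $w$ be bounded with compact support in $(0,1)$. The function $p\mapsto\langle w,Tp\rangle$ is smooth on $\Sigma$, and by (18) it is annihilated by $A^2+B^2$. In coordinates on $\Sigma$, this operator is uniformly elliptic, has bounded coefficients and has no term of order zero. By the weak maximum principle [22, Theorem 3.1], the function attains its maximum and its minimum on $\mathbb Q$.

This proves the stated inequalities for such $w$. They extend to all $w\in L^2(0,1)$ by density, since $T\Sigma$ is bounded.

All densities in $\Sigma$ have support exactly $[-\frac12,\frac12]$, so no two distinct ones are translates. Since $\mathbb Q$ is compact and does not contain $p_0$, we conclude that $d(p_0,\mathbb Q)>0$. ∎
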